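# Limits on detecting high-frequency synaptic drive from the upcrossings of a minimal dendritic neuron model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowers and Richardson found that the upcrossing rate of a long passive dendrite follows a presynaptic modulation of frequency $\omega$ with an amplitude decaying as $\omega^{-1/2}$. We determine, up to a logarithm, how much better any use of the crossing times can do. The setting is their Gaussian model without reset or refractoriness, with independent neurons, a fixed observation window and modulation depth, and $\omega\to\infty$. A linear readout of the spikes needs of order $\omega$ neurons to reach unit signal-to-noise ratio. Counting bursts of three upcrossings detects the modulation with of order $\omega^{1/2}$ neurons, even when their spike trains are pooled. Conversely, every decoder needs at least of order $\omega^{1/2}/\ln\omega$ neurons, even if it is given all crossing times exactly. The best attainable decay exponent of the noise-normalised response is therefore $1/4$. For the isopotential model, the number of neurons required lies between orders $\omega/\ln\omega$ and $\omega$.

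## I. Introduction

The speed of a neuronal population is usually measured by the response of its firing rate to sinusoidal input. Treating spikes as threshold upcrossings [1] makes this response calculable for filtered synaptic drive [2,3]. Gowers and Richardson [4] carried out the calculation for a long dendrite with distributed synapses. They obtained a decay of $1/\sqrt{i\omega}$, compared with $1/i\omega$ for an isopotential cell. The slower decay comes from modulation of the variance of the voltage derivative.

The rate is only one statistic of a spike train. Spike-based decoding can outperform rate-based decoding in model neurons [5], and recorded bursts carry information that is absent from the time-dependent rate [6]. Changes of input variance can be transmitted very quickly [7,8]. It is also known that a rough voltage derivative produces closely spaced crossings [9], and their short-lag pair density has been calculated for isopotential neurons [10,11]. To our knowledge, no earlier work determines how the information in a complete record of crossings scales with the modulation frequency.

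Here we answer that question, up to a logarithm, for both models of Ref. [4]. We first show that the rate response limits every linear readout. We then construct a burst readout that halves the decay exponent. Finally, we prove that no decoder achieves a better exponent. This last step compares the laws of the exact zero sets of two Gaussian processes whose amplitudes differ on all sufficiently short time scales.

## II. Model

We use the Gaussian approximation of Ref. [4]. The voltage is $V=\langle V\rangle+v$, and $s=\mathrm e,\mathrm i$ labels excitation and inhibition. Write $\mathcal E_s=E_s-\langle V\rangle$ and $\mathcal H=\alpha_\ell+\sum_s\langle H_s\rangle$. The means and fluctuations obey

$$
\partial_t\langle V\rangle=\alpha_\ell(E_\ell-\langle V\rangle)+\sum_s\langle H_s\rangle\mathcal E_s,\qquad \tau_s\partial_t\langle H_s\rangle=\alpha_s-\langle H_s\rangle, \tag{1}
$$

$$
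\partial_tv=\sum_s\mathcal E_sh_s-\mathcal Hv+D\partial_x^2v,\qquad \tau_s\partial_th_s=\sqrt{\alpha_s\lambda_s}\,\eta_s-h_s. \tag{2}
$$

In the dendritic model $x\in\mathbb R$ and the $\eta_s$ are independent space-time white noises. In the isopotential model there is no spatial variable and the noises are white in time. The two models are treated together through the index

$$
\gamma=\tfrac14\ \text{(dendritic)},\qquad \gamma=\tfrac12\ \text{(isopotential)}.
$$

Over a short time $\epsilon$, the voltage derivative changes by order $\epsilon^\gamma$.

Two drives, each applied since $t=-\infty$, are to be distinguished. Drive 0 is steady, with $\alpha_s=\bar\alpha_s$. Drive 1 is

$$
\alpha_{\mathrm e}(t)=\bar\alpha_{\mathrm e}(1+a\cos\omega t),\qquad \alpha_{\mathrm i}=\bar\alpha_{\mathrm i},\qquad 0<a<1. \tag{3}
$$

Bars denote steady-state values. We assume that $\alpha_\ell,\bar\alpha_s,\tau_s,\lambda_s,D$ are positive and that $\bar{\mathcal E}_{\mathrm e}\ne0$, and we put $A_s=\lambda_s\bar{\mathcal E}_s^2/\tau_s^2$.

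A *spike* is an upcrossing of $V_{\rm th}$ at $x=0$. There is no reset or refractory period. The *record* of a neuron consists of all its upcrossing and downcrossing times in $[0,T]$, together with the side of the threshold on which it starts. A *readout* is a real function $F$ of the record with finite variance under both drives. Its signal-to-noise ratio is

$$
q(F)=\frac{(\mathbb E_1F-\mathbb E_0F)^2}{\operatorname{Var}_0F+\operatorname{Var}_1F}, \tag{4}
$$

where subscripts indicate the drive and $0/0=0$. Thus $\sqrt q$ is the noise-normalised response. Summing $F$ over $N$ independent neurons multiplies $q$ by $N$.

Let $N_*(\omega)$ be the least number of independent neurons whose records allow some test to identify the drive with both error probabilities at most $1/10$. Readouts and tests may depend on $\omega$ and on all model parameters.

Throughout, $\omega$ is sufficiently large. The positive constants $c$ and $C$ may depend on $a$, $T$, $V_{\rm th}$ and the model parameters, but not on $\omega$.

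## III. Rate readouts

A *rate readout* has the form $F=\sum_l w(t_l)$, where the $t_l$ are the spike times and $w\in L^2[0,T]$. Spike counts, Fourier components and linear filters of the spike train are examples.

**Theorem 1.** *In both models of Sec. II, every rate readout satisfies $q(F)\le C\omega^{-4\gamma}$, with $C$ independent of $w$. In the dendritic model, the weight $w=\cos(\omega t-\pi/4)$ gives $q(F)\ge c\,\omega^{-1}$.*

The proof is in Appendix B. It extends the response calculation of Ref. [4] to finite depth $a$ and shows that no choice of weights suppresses the noise. For the dendrite, the best rate readout therefore has $\sqrt q$ of order $\omega^{-1/2}$ and needs of order $\omega$ neurons to reach unit signal-to-noise ratio.

## IV. Burst readouts

Call three or more spikes in a time bin of width $\epsilon$ a *burst*. To see why bursts are useful, let $\sigma\epsilon^\gamma$ be the typical change of $\dot V$ across the bin. A burst requires the voltage to be within about $\sigma\epsilon^{1+\gamma}$ of threshold and its slope to be at most about $\sigma\epsilon^\gamma$. Its probability should then be proportional to $\sigma^2$, which follows the presynaptic rates without synaptic or membrane delay. Part (a) below makes this precise.

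**Theorem 2.** *Parts (a) and (b) hold in both models of Sec. II.*

*(a) There is a constant $\mathcal K>0$ such that, under either drive,*

$$
\mathbb P(\text{burst in }[t,t+\epsilon])=\epsilon^{1+2\gamma}\Big[\mathcal K\sum_sA_s\alpha_s(t)+o(1)\Big] \tag{5}
$$

*as $\omega\to\infty$ and $\omega\epsilon\to0$, uniformly over bins in $[0,T]$.*

*(b) Let $\epsilon=\kappa/\omega$ for a sufficiently small fixed $\kappa>0$. Let $I_l$ indicate a burst in the bin $[l\epsilon,(l+1)\epsilon]\subset[0,T]$. Then*

$$
F_{\rm b}=\sum_lI_l\cos(\omega l\epsilon)\qquad\text{satisfies}\qquad q(F_{\rm b})\ge c\,\omega^{-2\gamma}, \tag{6}
$$

*and $N_*(\omega)\le C\omega^{2\gamma}$.*

*(c) In the dendritic model, there is $N\le C\omega^{1/2}$ for which the same statistic, computed from the pooled and unlabelled spikes of $N$ neurons, identifies the drive with both error probabilities at most $1/10$.*

The proof is in Appendix C. Bursts at the scale of the period occur at a rate of order $\omega^{-2\gamma}$, but their relative modulation does not decay with frequency. Their variance is also of order $\omega^{-2\gamma}$, so discarding the other spikes removes most of the noise.

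Part (c) uses only the population histogram. With order $\omega^{1/2}$ neurons, every linear function of that histogram has a signal-to-noise ratio tending to zero, by Theorem 1. A three-spike coincidence detector applied to the same histogram still succeeds.

## V. Bound for arbitrary decoders

A decoder could also use longer bursts, much shorter intervals, or the exact relative timing of distant crossings. None of these improves the exponent. Let $P_0$ and $P_1$ be the laws of one neuron's record, and let

$$
d_{\rm H}^2(P_0,P_1)=\int\big(\sqrt{dP_0}-\sqrt{dP_1}\big)^2
$$

be their squared Hellinger distance.

**Theorem 3.** *In both models of Sec. II,*

$$
d_{\rm H}^2(P_0,P_1)\le C\omega^{-2\gamma}\ln\omega. \tag{7}
$$

*Consequently every readout has $q(F)\le C\omega^{-2\gamma}\ln\omega$, and*

$$
\frac{c\,\omega^{2\gamma}}{\ln\omega}\le N_*(\omega)\le C\omega^{2\gamma}. \tag{8}
$$

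The proof, in Appendix D, has three steps. The two voltages have almost the same statistics at frequencies below $\omega/2$, so they can first be coupled to differ by order $\omega^{-1-\gamma}$. This only makes their crossing times close, which is insufficient against a decoder with unlimited precision. We therefore add a smooth correction around each crossing to make the times agree exactly, and compute the resulting change of probability. Finally, we show that this change is small unless the voltage nearly grazes the threshold.

## VI. Discussion

The numbers of neurons required are as follows, with constants omitted. The first row refers to reaching unit signal-to-noise ratio.

| Readout | Dendritic | Isopotential |
|---|---|---|
| Best rate readout | $\omega$ | at least $\omega^2$ |
| Burst readout | at most $\omega^{1/2}$ | at most $\omega$ |
| Any decoder | at least $\omega^{1/2}/\ln\omega$ | at least $\omega/\ln\omega$ |

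The dendritic advantage found in Ref. [4] thus survives optimal decoding. The best decay exponents of $\sqrt q$ are $1/4$ and $1/2$ for the two models, in place of the rate-response exponents $1/2$ and $1$. We have not determined whether the logarithm in Eq. (8) can be removed.

The results are asymptotic statements about the Gaussian upcrossing model, and the constants have not been optimised. Finite-amplitude shot noise and voltage reset are not covered.

The burst readout needs interspike intervals shorter than the modulation period, so a fixed refractory period would disable it at sufficiently high frequency. The lower bound is more robust. It applies to any spike train produced from the record, including by refractory deletion, independent timing jitter or random transmission failure, because such processing cannot increase the Hellinger distance.

## APPENDIX A. Voltage statistics

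Write $\delta=1/\omega$.

### Removing the modulated conductance

Under drive 1, $\mathcal H-\bar{\mathcal H}$ is a sinusoid of amplitude $O(\delta)$. Let $\Gamma(t)$ be the exponential of its zero-mean primitive. Under drive 0 let $\Gamma=1$. Define

$$
U(t)=\Gamma(t)[V(0,t)-V_{\rm th}],\qquad m=\mathbb EU,\qquad \tilde{\mathcal E}_s=\Gamma\mathcal E_s.
$$

The record is the record of zero crossings of $U$. The field $\Gamma v$ solves Eq. (2) with $\bar{\mathcal H}$ and $\tilde{\mathcal E}_s$ in place of $\mathcal H$ and $\mathcal E_s$. Equation (1) gives

$$
\partial_t\tilde{\mathcal E}_{\mathrm e}=\bar{\mathcal H}(\Gamma\bar{\mathcal E}_{\mathrm e}-\tilde{\mathcal E}_{\mathrm e}),\qquad
\tilde{\mathcal E}_{\mathrm i}=\tilde{\mathcal E}_{\mathrm e}+\Gamma(E_{\mathrm i}-E_{\mathrm e}),\qquad
m=\Gamma(E_{\mathrm e}-V_{\rm th})-\tilde{\mathcal E}_{\mathrm e}.
$$

Since $\partial_t^p(\Gamma-1)=O(\delta^{2-p})$ for $p=0,1,2$, it follows that

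$$
\partial_t^p(\tilde{\mathcal E}_s-\bar{\mathcal E}_s)=O(\delta^{2-p}),\qquad \partial_t^p(m-\bar m)=O(\delta^{2-p}),\qquad p=0,1,2. \tag{A1}
$$

### Variances of linear functionals

For a real distribution $f$, put

$$
\|f\|_\pm^2=\int\frac{d\xi}{2\pi}|\hat f(\xi)|^2(1+\xi^2)^{\pm(3/2+\gamma)},\qquad Q_j(f)=\operatorname{Var}_j\int f\,(U-m)\,dt.
$$

Evaluation of a function, or of its derivative, at a point has finite norm $\|\cdot\|_-$.

Let $\mu_k=\bar{\mathcal H}+Dk^2$. Let $\nu(dk)=dk/2\pi$ for the dendrite, and let $\nu$ be the unit mass at $k=0$ for the isopotential model. Define $K_{s,k}(u)=0$ for $u<0$ and

$$
K_{s,k}(u)=\int_0^ue^{-\mu_k(u-u')-u'/\tau_s}du'\quad(u\ge0),\qquad \chi_{s,k}(t)=\int K_{s,k}(t'-t)f(t')\,dt'.
$$

We call $\chi$ the kernel of $f$. For $u>0$, dropping subscripts,

$$
0\le K\le1/\mu,\qquad \dot K=e^{-\mu u}-K/\tau,\qquad \int|\dot K|\le2/\mu,\qquad\int\dot K^2\le C/\mu. \tag{A2}
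$$

Plancherel's theorem gives

$$
\int\nu(dk)\int\chi_{s,k}^2\,dt=\int\frac{d\xi}{2\pi}|\hat f|^2S_s,\qquad S_s(\xi)=\frac1{\tau_s^{-2}+\xi^2}\int\frac{\nu(dk)}{\mu_k^2+\xi^2}. \tag{A3}
$$

The function $S_s$ is positive and continuous. At infinity $S_s\sim b|\xi|^{-3-2\gamma}$, with $b=(8D)^{-1/2}$ for the dendrite and $b=1$ otherwise. Hence the quantity in (A3) is comparable to $\|f\|_-^2$.

**Lemma 1.** *Under either drive,*

$$
Q_j(f)=\sum_sA_s\int\nu(dk)\int\alpha_s(t)\chi_{s,k}(t)^2dt+O(\delta\|f\|_-^2), \tag{A4}
$$

$$
c\|f\|_-^2\le Q_j(f)\le C\|f\|_-^2. \tag{A5}
$$

*If $\hat f$ is supported in $(-\omega/2,\omega/2)$, then $|Q_1(f)-Q_0(f)|\le C\delta\|f\|_-^2$.*

*Proof.* By density, take $f$ to be a Schwartz function. Put

$$
\psi_k(t)=\int_t^\infty e^{-\mu_k(t'-t)}f(t')dt',\qquad (\mathcal P_s\psi)(t)=\int_t^\infty e^{-(t'-t)/\tau_s}\psi(t')dt',
$$

so that $\chi_{s,k}=\mathcal P_s\psi_k$. Solving the linear equations and using the white-noise isometry gives

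$$
Q_j(f)=\sum_s\frac{\lambda_s}{\tau_s^2}\int\nu(dk)\int\alpha_s\,[\mathcal P_s(\tilde{\mathcal E}_s\psi_k)]^2dt.
$$

Integration by parts gives $\mathcal P_s(\tilde{\mathcal E}_s\psi_k)=\tilde{\mathcal E}_s\chi_{s,k}+\mathcal P_s(\chi_{s,k}\,\partial_t\tilde{\mathcal E}_s)$. Since $\mathcal P_s$ is bounded on $L^2$, Eqs. (A1) and (A3) imply (A4). Then (A5) follows from $a<1$ and $A_{\mathrm e}>0$.

For the last statement, the Fourier transform of $\chi_{s,k}^2$ is supported in $(-\omega,\omega)$, so $\int\chi_{s,k}^2\cos\omega t\,dt=0$. ∎

By polarisation, (A4) also gives covariances, with error $O(\delta\|f\|_-\|f'\|_-)$.

### Gaussian tools

We use two published results.

*Supremum bound* (Dudley and Borell–TIS [12]). Suppose a Gaussian field $Y$ on the unit interval or square satisfies $\mathbb EY(p)^2\le C$ and $\mathbb E|Y(p)-Y(p')|^2\le C|p-p'|^{2\gamma}$. Then it has a continuous version, and $\mathbb P(\sup|Y|>z)\le C'e^{-c'z^2}$, with constants depending only on $C$ and $\gamma$.

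*Weighted Kac–Rice formula* ([13], Theorem 6.4). Let $U$ be Gaussian with $C^1$ paths and nondegenerate finite-dimensional distributions. Almost surely $U$ and $\dot U$ have no common zero. For $\mathbf t=(t_1<\dots<t_n)$, let $p_{\mathbf t}$ be the density of $U(\mathbf t)=(U(t_l))_l$. Then

$$
\mathbb E\sum_{\mathbf t:\,U(\mathbf t)=0}\Theta_{\mathbf t}=\int d\mathbf t\;p_{\mathbf t}(0)\,\mathbb E\Big[\Theta_{\mathbf t}\prod_l|\dot U(t_l)|\;\Big|\;U(\mathbf t)=0\Big]. \tag{A6}
$$

Conditioning is by Gaussian regression. The weight may depend on $\mathbf t$, on the paths of $U$ and $\dot U$, and on further jointly Gaussian continuous fields. The cited theorem covers bounded continuous weights on compact sets of $\mathbf t$. It therefore identifies two finite measures, and so extends to all nonnegative measurable weights.

**Lemma 2.** *Let $G$ be a nondegenerate Gaussian vector in $\mathbb R^n$, $n\le4$, with covariance $\Sigma$ and density $p_G$. Let $W$ be a jointly Gaussian element of a separable Banach space, with $\mathbb E\|W\|^2\le M^2$. Put $\zeta(z)=\Sigma^{-1/2}(z-\mathbb EG)$. Then, with an absolute constant $C$,*

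$$
p_G(z)\,\mathbb E[\|W\|^2\mid G=z]\le\frac{CM^2e^{-|\zeta(z)|^2/4}}{\sqrt{\det\Sigma}},\qquad
\mathbb P(|G|\le\|W\|)\le\frac{CM^n}{\sqrt{\det\Sigma}}.
$$

*Proof.* Regression gives $W=W^\perp+\sum_pb_p\zeta_p(G)$, with $W^\perp$ independent of $G$ and $\|b_p\|\le M$. By equivalence of Gaussian moments, $\mathbb E\|W^\perp\|^4\le CM^4$. The first bound follows from $\|W\|\le\|W^\perp\|+2M|\zeta|$.

For the second, split according to $l\le|\zeta|<l+1$, $l=0,1,\dots$. On this shell $p_G\le e^{-l^2/2}/\sqrt{\det\Sigma}$. Given $W^\perp$, the event confines $G$ to a ball of radius $\|W^\perp\|+2M(l+1)$. Multiply the density bound by the volume of this ball, average, and sum over $l$. ∎

Call a Gaussian process *regular* if it satisfies (A5) and its mean and first two mean derivatives are bounded, uniformly in $\omega$. The process $U$ is regular under both drives.

**Lemma 3.** *A regular process $U$ has $C^1$ paths and nondegenerate finite-dimensional distributions. For $t<t'$ in $[0,T]$ and $u=t'-t$:*

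*(a) The oscillation of $\dot U$ on $[t,t']$ exceeds $zu^\gamma$ with probability at most $Ce^{-cz^2}$.*

*(b) The covariance determinants of $(U(t),\dot U(t))$, of $(U(t),U(t'))$ and of $(U(t),\dot U(t),U(t'),\dot U(t'))$ are at least $c$, $cu^2$ and $cu^{2+4\gamma}$, respectively.*

*(c) The zeros of $U$ have bounded intensity and pair density $\rho_2(t,t')\le Cu^{2\gamma-1}$.*

*Proof.* By (A5),

$$
\operatorname{Var}[\dot U(t')-\dot U(t)]\le C\int\min(1,u^2\xi^2)|\xi|^{-1-2\gamma}d\xi\le Cu^{2\gamma}.
$$

The supremum bound gives the path regularity and, after rescaling, part (a).

For (b) we use the test-function argument familiar from local nondeterminism [14]. Suppose a function $g$ is annihilated by the functionals $f_1,\dots,f_p$. By (A5) and $|\int fg|\le\|f\|_-\|g\|_+$, the conditional variance of $\int f_0U$ given $\int f_1U,\dots,\int f_pU$ is at least $c(\int f_0g)^2/\|g\|_+^2$.

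Fix a smooth $\varphi$ with values in $[0,1]$, supported in $[-\frac12,\frac12]$ and equal to 1 near 0. Put $\varphi_{t,d}=\varphi((\cdot-t)/d)$. For bounded $d$, scaling gives

$$
\|\varphi_{t,d}\|_+\le Cd^{-1-\gamma}, \tag{A7}
$$

and the same holds for any other fixed smooth, compactly supported profile. Such bumps give nondegeneracy and $\operatorname{Var}U(t)\ge c$.

Take $g=(\cdot-t)$ times a fixed cutoff equal to 1 near $[0,T]$. Given $U(t)$, the variances of $\dot U(t)$ and $U(t')$ are then at least $c$ and $cu^2$. Taking $g=\varphi_{t',u}$ shows that $U(t')$ has variance at least $cu^{2+2\gamma}$ given $U(t),\dot U(t)$. Taking $g=(\cdot-t')\varphi_{t',u}$ shows that $\dot U(t')$ has variance at least $cu^{2\gamma}$ given the other three variables. Multiplying successive conditional variances proves (b).

For (c), bounded intensity follows from (A6). If $U(t)=U(t')=0$, Rolle's theorem bounds both slopes by the oscillation of $\dot U$ on $[t,t']$. Apply (A6) and Lemma 2 with $W=\dot U-\dot U(t)$ on that interval, in the supremum norm. This gives $\rho_2\le Cu^{2\gamma}/u$. ∎

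## APPENDIX B. Rate readouts

*Signal.* Apply (A4) to $U(t)$ and $\dot U(t)$. Between the two drives, their variances and covariance change by

$$
a\bar\alpha_{\mathrm e}A_{\mathrm e}\operatorname{Re}\Big[e^{i\omega t}\int\nu(dk)\int_0^\infty e^{-i\omega u}\Pi_k(u)\,du\Big]+O(\delta),
$$

where $\Pi_k$ is $K^2$, $\dot K^2$ or $K\dot K$, with $K=K_{\mathrm e,k}$.

By (A2), the functions $K^2$, $K\dot K$ and $\dot K^2-e^{-2\mu_ku}$ vanish at $0$ and $\infty$ and have total variation $O(1/\mu_k)$. Integration by parts shows that they contribute $O(\delta)$. The only remaining term is the following change in $\operatorname{Var}\dot U(t)$:

$$
\Delta(t)=a\bar\alpha_{\mathrm e}A_{\mathrm e}\operatorname{Re}\Big[e^{i\omega t}\int\frac{\nu(dk)}{2\mu_k+i\omega}\Big]=O(\delta^{2\gamma}).
$$

For the dendrite the integral equals $[8D(2\bar{\mathcal H}+i\omega)]^{-1/2}$, which recovers the asymptote of Ref. [4].

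Rice's rate is a smooth function of the mean and the nondegenerate covariance of $(U,\dot U)$. Using (A1) and $\Delta^2=O(\delta)$, the modulated rate $r_1$ and the steady rate $\bar r$ satisfy

$$
r_1(t)-\bar r=\frac{\bar r\,\Delta(t)}{2\operatorname{Var}_0\dot U}+O(\delta). \tag{B1}
$$

Hence $|\mathbb E_1F-\mathbb E_0F|\le C\delta^{2\gamma}\|w\|_2$.

*Noise.* Under drive 0, $\operatorname{Var}_0F=\int w\,(\bar r+\mathcal M)w\,dt$, where $\mathcal M$ is convolution with the upcrossing pair density minus $\bar r^2$. This kernel is integrable on $[-T,T]$ by Lemma 3(c), so $\mathcal M$ is compact on $L^2[0,T]$. The nonnegative operator $\bar r+\mathcal M$ is therefore bounded below by a positive constant unless it has a null vector.

Suppose $w$ is a null vector, extended by zero outside $[0,T]$. Then $\operatorname{Cov}_0(F,U(t))=0$ for all real $t$. Let $\mathcal C$ be the steady autocovariance of $U$. Equation (A6) and regression give

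$$
\operatorname{Cov}_0(F,U(t))=[w*(k_1\mathcal C+k_2\mathcal C')](t),
$$

where $k_1$ is real and $k_2=-p_{U(0)}(0)/2\ne0$. Since $\hat{\mathcal C}>0$, Fourier transformation forces $w=0$.

Thus $\operatorname{Var}_0F\ge c\|w\|_2^2$. The constant is independent of $\omega$ because drive 0 is. This proves the upper bound in Theorem 1.

*Attainment.* For the dendrite and $w=\cos(\omega t-\pi/4)$, Eq. (B1) gives $\mathbb E_1F-\mathbb E_0F\ge c\delta^{1/2}$. Both variances are at most the second moment of the number of zeros, which is bounded by Lemma 3(c). ∎

## APPENDIX C. Burst readouts

### Bounds for one and two bins

On a bin $[t,t+\epsilon]$ write

$$
U(t+\epsilon u)=\epsilon^{1+\gamma}[z_0+z_1u+W(u)],\qquad 0\le u\le1,
$$

where $z_0=U(t)/\epsilon^{1+\gamma}$ and $z_1=\dot U(t)/\epsilon^\gamma$. Then $W(0)=\dot W(0)=0$. With the norm $\|W\|=\max|\dot W|$, Lemma 3(a) gives $\mathbb E\|W\|^2\le C$.

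If the bin contains at least two spikes, both $U$ and $\dot U$ vanish somewhere in it. This forces

$$
|z_0|+|z_1|\le3\|W\|. \tag{C1}
$$

Apply Lemma 2 to the variables $(z_0,z_1)$ of one bin, and then to those of two bins together. The determinants in Lemma 3(b) give

$$
\mathbb P(\text{at least two spikes in a given bin})\le C\epsilon^{1+2\gamma}, \tag{C2}
$$

$$
\mathbb E[I_lI_{l'}]\le\frac{C\epsilon^{2+4\gamma}}{(|l-l'|\epsilon)^{1+2\gamma}}\qquad(l\ne l').
$$

There are at most $T/\epsilon$ bins, and $\sum_nn^{-1-2\gamma}<\infty$. Hence, under either drive,

$$
\mathbb EF_{\rm b}^2\le C\epsilon^{2\gamma}. \tag{C3}
$$

### Proof of Theorem 2(a)

It suffices to consider sequences of $(\omega,\epsilon,t)$ along which $\sum_sA_s\alpha_s(t)$ converges to some $\sigma^2>0$.

*Local limit.* The functional $f_u$ giving $\dot W(u)$ has bounded norm $\|f_u\|_-$. Its kernel at time $t-t'$ is $\epsilon^{-\gamma}[\dot K(t'+\epsilon u)-\dot K(t')]$, which vanishes at times after $t+\epsilon$. Use $\ddot K=-\mu e^{-\mu t'}-\dot K/\tau$, Cauchy–Schwarz and (A2). The squared $L^2$ mass of the kernel before time $t-M\epsilon$ is at most

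$$
C\epsilon^{2-2\gamma}\int\nu(dk)\big(\mu_ke^{-2\mu_kM\epsilon}+\mu_k^{-1}\big)\le C(M^{2\gamma-2}+\epsilon^{2-2\gamma}).
$$

Let $M\to\infty$ with $M\omega\epsilon\to0$. The kernel then concentrates on $[t-M\epsilon,t+\epsilon]$, where $\alpha_s=\alpha_s(t)+o(1)$. Equations (A3) and (A4), followed by rescaling of $\xi$ and dominated convergence, give

$$
\operatorname{Cov}(\dot W(u),\dot W(u'))\to\sigma^2b\int\frac{d\xi}{2\pi}\frac{(e^{i\xi u}-1)(e^{-i\xi u'}-1)}{|\xi|^{1+2\gamma}}.
$$

The mean of $\dot W$ is $O(\epsilon^{1-\gamma})$, and the increment bound in Lemma 3 gives tightness. So $W$ converges in law in $C^1[0,1]$ to $\sigma\mathcal I$, where $\mathcal I$ is the integral of a fixed multiple of fractional Brownian motion of index $\gamma$.

The kernels of $U(t)$ and $\dot U(t)$ have vanishing $L^2$ mass in the shrinking window. Their covariances with $\dot W(u)$ therefore tend to zero, uniformly in $u$. Regression on $(U(t),\dot U(t))$ gives

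$$
\|W-W^\perp\|\le o(1)(1+|z_0|+|z_1|), \tag{C4}
$$

where $W^\perp$ is independent of $(z_0,z_1)$, has bounded fourth moment, and also converges in law to $\sigma\mathcal I$.

*Integration over height and slope.* Let $p_t$ be the density of $(U(t),\dot U(t))$. The burst probability divided by $\epsilon^{1+2\gamma}$ is

$$
\iint p_t(\epsilon^{1+\gamma}z_0,\epsilon^\gamma z_1)\,\mathbb P(\text{burst}\mid z_0,z_1)\,dz_0\,dz_1.
$$

The first factor is bounded. By (A1) and the covariance estimates in Appendix B, it tends to the steady value $\bar p(0,0)$. By (C1) and (C4), the second factor is at most $C(1+|z_0|+|z_1|)^{-4}$, which is integrable.

By Sard's and Fubini's theorems, for almost every $(z_0,z_1)$ the function $z_0+z_1u+\sigma\mathcal I(u)$ almost surely has no double zero and no endpoint zero. The number of upcrossings is locally constant in $C^1$ at such a function. By dominated convergence the integral tends to

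$$
\bar p(0,0)\;\mathbb E\operatorname{Area}\{(z_0,z_1):z_0+z_1u+\sigma\mathcal I(u)\text{ has at least three upcrossings in }[0,1]\}.
$$

Scaling both coordinates by $\sigma$ shows that this equals $\mathcal K\sigma^2$ for a finite constant $\mathcal K$.

Fractional Brownian motion has full support among continuous functions vanishing at 0. So, with positive probability, $\mathcal I$ has three transversal upcrossings in $(0,1)$. These persist for all small $(z_0,z_1)$, and therefore $\mathcal K>0$. ∎

### Proof of Theorem 2(b) and (c)

Put $\beta=\mathcal Ka\bar\alpha_{\mathrm e}A_{\mathrm e}$. Choose $\kappa<1$ so small that, for all large $\omega$, the $o(1)$ term in Eq. (5) is at most $\beta/10$ in absolute value. Since $\sum_l\cos^2(l\kappa)=T/(2\epsilon)+O(1)$,

$$
\mathbb E_1F_{\rm b}-\mathbb E_0F_{\rm b}\ge\beta\epsilon^{1+2\gamma}\Big[\frac T{2\epsilon}-\frac T{5\epsilon}-O(1)\Big]\ge c\epsilon^{2\gamma}.
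$$

With (C3), this proves Eq. (6).

Sum $F_{\rm b}$ over $N$ neurons and compare the sum with the midpoint of its two means. By Chebyshev's inequality each error probability is at most $4/[Nq(F_{\rm b})]$. This is at most $1/20$ for some $N\le C\omega^{2\gamma}$, which proves (b).

The statistic computed from pooled spikes equals this sum unless some bin contains either spikes from three different neurons, or at least two spikes from one neuron and a spike from another. A given neuron fires in a given bin with probability $O(\epsilon)$. By independence and (C2), the exceptional event has probability at most

$$
C\big(N^3\epsilon^2+N^2\epsilon^{1+2\gamma}\big).
$$

For $\gamma=1/4$ and $N\le C\omega^{1/2}$ this is $O(\omega^{-1/2})$, which proves (c). ∎

## APPENDIX D. Arbitrary decoders

We use the facts that $d_{\rm H}$ is a metric and cannot increase when the same, possibly random, map is applied under both laws.

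### Coupling the voltages

Let $X$ be the centred stationary Gaussian process with variance form $c_0\|f\|_-^2$, where $c_0$ is half the lower constant in (A5). Let $R_0,R_1$ be centred Gaussian processes with variance forms $Q_j(f)-c_0\|f\|_-^2$. Take all three processes independent. Under drive $j$, the process $U$ has the law of $m_j+X+R_j$, where $m_j$ is its mean.

Choose a real Schwartz function $\phi$ whose Fourier transform is supported in $(-\frac12,\frac12)$ and equals 1 near 0. Put

$$
\phi_l(t)=\omega\phi(\omega t-l),\qquad G_j=\Big(\int\phi_lR_j\,dt\Big)_{0\le l\le\lceil\omega T\rceil}.
$$

The covariance matrices $\Sigma_j$ of $G_j$ are nondegenerate. By the last part of Lemma 1, the eigenvalues $\varrho_l$ of $\Sigma_0^{-1}\Sigma_1$ are all $1+O(\delta)$. There are $O(1/\delta)$ of them, so

$$
d_{\rm H}^2(G_0,G_1)=2-2\prod_l\Big(\frac{2\sqrt{\varrho_l}}{1+\varrho_l}\Big)^{1/2}\le C\delta. \tag{D1}
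$$

Write $R_1=R_1^\perp+\mathcal BG_1$ by regression, and define

$$
\tilde R_1=R_1^\perp+\mathcal BG_0,\qquad U_0=m_0+X+R_0,\qquad U_1=m_1+X+\tilde R_1,\qquad y=U_1-U_0.
$$

The process $U_0$ has exactly the steady law. By (D1), the law of $U_1$ is within squared Hellinger distance $C\delta$ of the modulated law. Since $\delta\le\delta^{2\gamma}$, it suffices to prove Eq. (7) for the records of $U_0$ and $U_1$.

These processes are jointly Gaussian, and $X$ is independent of $(R_0,y)$. Both are regular, because $\Sigma_0\le2\Sigma_1$.

The process $\tilde R_1-R_0$ has variance form at most $C\|f\|_-^2$ and is annihilated by every $\phi_l$. Let $t=(l+u)\delta$ with $0\le u\le1$.

- Subtracting $(1-u)\phi_l+u\phi_{l+1}$ from evaluation at $t$ leaves a functional with Fourier transform $O(\min(1,\delta^2\xi^2))$.
- Subtracting $(\phi_{l+1}-\phi_l)/\delta$ from evaluation of the derivative at $t$ leaves one with Fourier transform $O(|\xi|\min(1,\delta|\xi|))$.

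Integrating the squares of these bounds against $|\xi|^{-3-2\gamma}$, and using (A1) for the means, gives

$$
\mathbb Ey(t)^2\le C\delta^{2+2\gamma},\qquad\mathbb E\dot y(t)^2\le C\delta^{2\gamma},\qquad0\le t\le T. \tag{D2}
$$

### Matching the crossing times exactly

For smooth, compactly supported $g$, let $L(g)=\int f_gX\,dt$, where $\hat f_g=c_0^{-1}(1+\xi^2)^{3/2+\gamma}\hat g$. Then

$$
\operatorname{Cov}(X(t),L(g))=g(t),\qquad \operatorname{Var}L(g)=\|g\|_X^2:=\|g\|_+^2/c_0.
$$

For $\mathbf t=(t_1<\dots<t_n)$ in $(0,T)$, let $d_l$ be the smaller of 1 and the distance from $t_l$ to the nearest other entry. Using the bumps of (A7), define

$$
g_{\mathbf t}=\sum_ly(t_l)\varphi_{t_l,d_l},\qquad L_{\mathbf t}=\sum_ly(t_l)L(\varphi_{t_l,d_l}),\qquad y_{\mathbf t}=y-g_{\mathbf t}.
$$

Here we take a version of $L(\varphi_{t,d})$ that is continuous in $(t,d)$. Empty sums are zero. The supports of the bumps have disjoint interiors, and

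$$
y_{\mathbf t}(t_l)=0,\qquad\dot y_{\mathbf t}(t_l)=\dot y(t_l). \tag{D3}
$$

Call a $C^1$ function on $[0,T]$ *transversal* if it has no double zero and no endpoint zero. Both $U_j$ are transversal almost surely. Let $Z_j$ be the record of $U_j$. In each of the following definitions, $\mathbf t$ lists the zeros of the process concerned.

Let $\mathcal A_0$ be the event that $U_0+y_{\mathbf t}$ is transversal and has record $Z_0$. Let $\mathcal A_1$ be the event that $U_1-y_{\mathbf t}$ is transversal and has record $Z_1$. On these respective events put

$$
\Lambda_0=L_{\mathbf t}-\tfrac12\|g_{\mathbf t}\|_X^2+\sum_l\ln\Big(1+\frac{\dot y(t_l)}{\dot U_0(t_l)}\Big),
$$

$$
\Lambda_1=L_{\mathbf t}+\tfrac12\|g_{\mathbf t}\|_X^2-\sum_l\ln\Big(1-\frac{\dot y(t_l)}{\dot U_1(t_l)}\Big).
$$

The logarithms exist because transversal functions with the same record cross in the same directions.

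**Lemma 4.** *For every nonnegative measurable $\Phi$,*

$$
\mathbb E[\Phi(Z_1,\Lambda_1);\mathcal A_1]=\mathbb E[\Phi(Z_0,\Lambda_0)e^{\Lambda_0};\mathcal A_0]. \tag{D4}
$$

*Proof.* Condition on $(R_0,y)$. Each $U_j$ is then $X$ plus a deterministic $C^1$ function. We treat each number $n$ of zeros separately.

For $n=0$, both events say that $U_0$ and $U_1$ have the same constant nonzero sign, and $\Lambda_0=\Lambda_1=0$.

For $n\ge1$, apply (A6) to the left side. The weight at $\mathbf t$ is $\Phi(Z_1,\Lambda_1)$ times the indicator that $U_1$ and $U_1-y_{\mathbf t}$ are transversal, have the same initial sign, and have zero set exactly $\mathbf t$.

Inside the integral $\mathbf t$ is fixed, so $g_{\mathbf t}$ is deterministic. Weighting the probability by $\exp(L_{\mathbf t}-\frac12\|g_{\mathbf t}\|_X^2)$ shifts each jointly Gaussian variable by its covariance with $L_{\mathbf t}$. This is the Cameron–Martin formula. Under the weighted probability, therefore,

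$$
\big(U_0+y_{\mathbf t},\;L_{\mathbf t}-\|g_{\mathbf t}\|_X^2\big)\quad\text{has the original law of}\quad(U_1,L_{\mathbf t}).
$$

Disintegrate this identity over the values of the path at $\mathbf t$. For a bounded continuous test function, the product of density and conditional expectation on each side is continuous in these values, by regression. The disintegrated identity thus holds at the value 0, and it extends there to nonnegative measurable test functions.

Make this substitution in the Kac–Rice integrand. By (D3), the condition $U_1(\mathbf t)=0$ becomes $U_0(\mathbf t)=0$. The indicator becomes the corresponding indicator for $\mathcal A_0$, and $(Z_1,\Lambda_1)$ becomes $(Z_0,\Lambda_0)$. The product of slopes becomes

$$
\prod_l|\dot U_0(t_l)|\;\prod_l\Big(1+\frac{\dot y(t_l)}{\dot U_0(t_l)}\Big).
$$

The second product combines with the Cameron–Martin weight to give $e^{\Lambda_0}$. By (A6) for $U_0$, the integral is the contribution of $n$ zeros to the right side. Sum over $n$ and average over $(R_0,y)$. ∎

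Augment the record $Z_j$ by $\Lambda_j$ on $\mathcal A_j$, and by a dummy symbol otherwise. By Lemma 4, the squared Hellinger distance between the augmented records is at most

$$
\mathbb P(\mathcal A_0^c)+\mathbb P(\mathcal A_1^c)+\mathbb E[(1-e^{\Lambda_0/2})^2;\mathcal A_0].
$$

Use $(1-e^{z/2})^2\le(1+e^z)\min(1,z^2)$, apply (D4) once more, and discard the augmentation. This gives

$$
d_{\rm H}^2(Z_0,Z_1)\le\sum_{j=0,1}\Big\{\mathbb P(\mathcal A_j^c)+\mathbb E[\min(1,\Lambda_j^2);\mathcal A_j]\Big\}. \tag{D5}
$$

### Probability that the matching fails

Fix $j$ and write $U=U_j$. Let $\Xi(t,d)=d^{1+\gamma}L(\varphi_{t,d})$. By (A7), this field has bounded variance on $[0,T]\times[\delta,1]$, and its first derivatives there have standard deviation $O(1/\delta)$.

Put $\theta=M\delta^\gamma\sqrt{\ln\omega}$, with $M$ a large constant. Let $\mathcal R$ be the event that all of the following hold:

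- $|y|\le\theta\delta$ and $|\dot y|\le\theta$ on $[0,T]$;
- $|\dot U(t)-\dot U(t')|\le\theta$ for $t,t'\in[0,T]$ with $|t-t'|\le\delta$;
- $|\Xi|\le M\sqrt{\ln\omega}$ on $[0,T]\times[\delta,1]$.

Divide the parameter sets into $O(\delta^{-2})$ cells of side at most $\delta$. On each cell, (D2), Lemma 3(a) and the supremum bound give Gaussian tails at the stated scales. A union bound gives $\mathbb P(\mathcal R^c)\le\delta$ when $M$ is large enough.

Put $B=2+\max|\varphi'|$. Let $\mathcal G$ be the event that $\mathcal R$ holds, that $|U|>2\theta\delta$ at both endpoints, and that

$$
|U(t)|\le2\theta\delta\ \Longrightarrow\ |\dot U(t)|>B\theta\qquad(0\le t\le T). \tag{D6}
$$

Suppose $\mathcal R$ holds but (D6) fails. Then at some grid point $l\delta\in[0,T]$ we have $|U|\le(B+3)\theta\delta$ and $|\dot U|\le(B+1)\theta$. The density of $(U,\dot U)$ is bounded and there are $O(1/\delta)$ grid points, so this has probability $O(\theta^2)$. The endpoint condition fails with probability $O(\theta\delta)$. Hence

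$$
\mathbb P(\mathcal G^c)\le C\delta^{2\gamma}\ln\omega. \tag{D7}
$$

We claim that $\mathcal G\subset\mathcal A_j$. On $\mathcal G$, the slope of $U$ keeps its sign within distance $\delta$ of each zero, so all $d_l\ge\delta$. It follows that

$$
|y_{\mathbf t}|\le2\theta\delta,\qquad|\dot y_{\mathbf t}|\le(B-1)\theta.
$$

Where $|U|>2\theta\delta$, adding $\pm y_{\mathbf t}$ cannot change the sign of $U$. On each component of $\{|U|\le2\theta\delta\}$, the function $U$ passes monotonically between the two levels $\pm2\theta\delta$, so it has exactly one zero $t_l$ there. By (D6), $U\pm y_{\mathbf t}$ has a nonzero slope of the same sign throughout that component. By (D3), it vanishes at the same $t_l$. This proves the claim.

### Size of the change of probability

Define the following sums over the zeros of $U$:

$$
J_1=\sum_l(\delta/d_l)^{1+\gamma},\qquad J_2=\sum_l\Big|\frac{\dot y(t_l)}{\dot U(t_l)}\Big|.
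$$

On $\mathcal G$, the bounds on $y$ and $\Xi$ and Eq. (A7) give $|L_{\mathbf t}|+\|g_{\mathbf t}\|_X\le CJ_1\ln\omega$. Each term of $J_2$ is at most $1/2$, so the sum of logarithms in $\Lambda_j$ has absolute value at most $2J_2$. Since $\min(1,z^2)$ and $\min(1,z^4)$ are at most $|z|$,

$$
\min(1,\Lambda_j^2)\le C(J_1\ln\omega+J_2^2)\qquad\text{on }\mathcal G. \tag{D8}
$$

Distinct zeros are at least $\delta$ apart on $\mathcal G$. Bound the nearest-neighbour terms of $J_1$ by the sum over all pairs, and use Lemma 3(c):

$$
\mathbb E[J_1;\mathcal G]\le C\delta^{1+\gamma}+C\int_\delta^T(\delta/u)^{1+\gamma}u^{2\gamma-1}du\le C\delta^{2\gamma}. \tag{D9}
$$

Next expand $J_2^2$ and apply (A6). In the diagonal terms, the Kac–Rice factor cancels one power of the slope, and the slope exceeds $\theta$ in absolute value on $\mathcal G$. By Lemma 2 and (D2), these terms contribute at most

$$
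\int_0^Tdt\int_{|z|>\theta}\frac{dz}{|z|}\,p_t(0,z)\,\mathbb E[\dot y(t)^2\mid U(t)=0,\dot U(t)=z]
\le C\delta^{2\gamma}\int_\theta^\infty\frac{e^{-cz^2}}z\,dz.
$$

In the off-diagonal terms both slopes cancel. By Lemmas 2 and 3(b), they contribute at most

$$
\iint_{|t-t'|\ge\delta}p_{t,t'}(0,0)\,\mathbb E\big[|\dot y(t)\dot y(t')|\;\big|\;U(t)=U(t')=0\big]\,dt\,dt'
\le C\delta^{2\gamma}\int_\delta^T\frac{du}u.
$$

Here $p_t$ and $p_{t,t'}$ are the densities of $(U(t),\dot U(t))$ and $(U(t),U(t'))$. Thus

$$
\mathbb E[J_2^2;\mathcal G]\le C\delta^{2\gamma}\ln\omega. \tag{D10}
$$

Because $\mathcal G\subset\mathcal A_j$, the $j$th term of (D5) is at most $\mathbb P(\mathcal G^c)+\mathbb E[\min(1,\Lambda_j^2);\mathcal G]$. Equations (D7)–(D10) now prove Eq. (7).

### Consequences for readouts and tests

Write $d_{\rm H}=d_{\rm H}(P_0,P_1)$ and $\Delta_F=\mathbb E_1F-\mathbb E_0F$. Centre $F$ at the midpoint of its two means. Factoring $dP_1-dP_0$ as a difference of squares and applying Cauchy–Schwarz gives

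$$
\Delta_F^2\le2d_{\rm H}^2\big(\operatorname{Var}_0F+\operatorname{Var}_1F+\Delta_F^2/2\big).
$$

Hence $q(F)\le2d_{\rm H}^2/(1-d_{\rm H}^2)\le C\omega^{-2\gamma}\ln\omega$.

For $N$ independent records, the squared Hellinger distance is at most $Nd_{\rm H}^2$, so the total variation distance is at most $\sqrt N\,d_{\rm H}$. A test with both error probabilities at most $1/10$ requires total variation distance at least $4/5$. Therefore

$$
N_*\ge\frac{16}{25\,d_{\rm H}^2}\ge\frac{c\,\omega^{2\gamma}}{\ln\omega}.
$$

Together with Theorem 2(b), this completes the proof of Theorem 3. ∎
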